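# Multi-slots Online Matching with Constant-Length Shortlists

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-slots online matching, each arriving user can be served by one of many pages, and each page draws on several budgets. Near-optimal online algorithms for this problem need large budgets. We remove this requirement when the platform may keep a shortlist of pages for each user and choose among them at the end. Suppose that a known number of users arrive in random order, and that every page consumes at most $d$ units in total from integer budgets. We prove that irrevocable shortlists of length $L(d,\epsilon)$ retain, in expectation, a $1-\epsilon$ fraction of the fractional optimum. The constant $L$ is very large, but it does not depend on the users, resources, budgets or revenues. For the integral optimum the statement is false. With two slots and $K$ unit budgets, shortlists of length $\frac15\log_2K$ can be forced to lose a fixed fraction of it.

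## 1. Introduction

A search page or a product feed shows several items at once, and each item is limited by a budget or an inventory. Lu, Wu and Zhong (2022) modeled this as multi-slots online matching in random order. Their algorithm learns a price for each resource, uses an entropy term to diversify the allocation, and has sub-linear regret when budgets grow linearly with the number of users.

Large budgets are essential to this approach. If an item can be sold only once, its price may be set by a single user who has not yet arrived. The secretary problem already rules out a near-optimal irrevocable assignment.

Diversity offers another remedy. The platform can reserve several candidate pages for each user and settle the allocation later. This is the *shortlist*, or *local sparsification*, model (Agrawal et al., 2019; Ahmadian et al., 2026a). We ask whether a bounded amount of diversity per user can replace large budgets altogether.

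There are two obstacles. First, a short prefix of the users does not determine which resources will be scarce. Second, a page with several slots is useless if any one of its resources is scarce, and scarcity may be correlated within a page.

### 1.1. Our Contribution

**Shortlists preserve the fractional optimum.** Suppose that users arrive in random order and every page consumes at most $d$ integer units. Then $L(d,\epsilon)$ pages per user preserve a $1-\epsilon$ fraction of the linear programming optimum in expectation (Theorem 5.2). Revenues are arbitrary nonnegative numbers and need not be additive over slots. Budgets may equal one, and no distribution is given. The rule is learned from a prefix of expected length at most $\epsilon T$, where $T$ is the number of users, and it then treats each later user separately.

**They do not preserve the integral optimum.** With two slots and $K$ unit budgets, even $\frac15\log_2K$ pages per user can lose a fixed fraction of the integral optimum (Theorem 6.1). The loss disappears if revenues are additive, each ad uses one unit of its own budget, and the kept pages may be recombined (Corollary 5.3).

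**Method.** We analyze a price-based allocation on all users that the algorithm never computes. A sample cannot tell whether a given page is still available in this hidden allocation. It can tell what *fraction* of a diverse collection of pages is available. Such fractions let us either improve the hidden allocation or discard resources and users that it has exhausted. When the remaining pages are not diverse, most of them can be split into classes with one fewer free slot, and we recurse.

The result is qualitative. The recursion makes $L$ enormous, and the algorithm stores its prefix.

## 2. Related Work

Table 1 compares the closest results.

**Table 1: Near-optimal guarantees for online allocation and matching.**

| Papers | Problem | Input | Budgets | What is kept |
|---|---|---|---|---|
| Agrawal et al. (2014); Kesselheim et al. (2014) | Packing | Random order | Large | One final decision |
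| Lu et al. (2022) | Multi-slots, concave | Random order | Linear in $T$ | One final decision |
| Ahmadian et al. (2026a,b) | Bipartite matching | Known distributions | Unit | A short menu |
| Farhadi et al. (2026) | Graph matching | Random-order edges | Unit | Semi-streaming memory |
| This paper | Sparse packing LP | Random order | Any integers | $L(d,\epsilon)$ options per user |

Kesselheim et al. (2014) obtain ratio $1-\epsilon$ for $d$-sparse packing when budgets are $\Omega(\epsilon^{-2}\log(1+d))$ times the largest consumption. Ahmadian et al. study bounded menus for bipartite matching with stochastic arrivals from known distributions.

For random-order edge streams, Bernstein (2020) obtained ratio $2/3-\epsilon$, and Assadi and Behnezhad (2021) passed $2/3$. Farhadi et al. (2026) recently obtained $1-\epsilon$ for weighted graphs, which is the closest result to ours. It concerns single edges and bounded memory. Our options are hyperedges, all options of a user arrive together, and discarding is irrevocable. We do not use their theorem.

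Several of our tools have known origins.

- Removing vertices one part at a time in a linear hypergraph follows the container method (Saxton and Thomason, 2016).
- Estimating local quantities from samples goes back to Good and Toulmin (1956). See Monemizadeh et al. (2017) for graphs.
- Bhattacharya et al. (2023) improve an implicit, locally defined matching in boundedly many steps.
- Our price schedule follows Garg and Könemann (2007) and Fleischer (2000), and our revenue classes follow Gupta and Peng (2013).
- Our lower bound adopts the plan of Assadi and Behnezhad (2021), who hide the index of an induced matching behind parities. Their gadgets have logarithmic size. An expander lets us use constant overhead.

## 3. Problem Formulation

There are $T$ users and $K$ resources with budget vector $B$. User $t$ has an explicit finite set $\mathcal O_t$ of *options*, and $\mathcal O$ is their disjoint union. Option $o$ has revenue $r_o\ge0$ and consumption vector $m_o$. For $\mathcal L\subseteq\mathcal O$, let

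$$\mathrm{LP}(\mathcal L)=\max\Big\{\sum_{o\in\mathcal L}r_ox_o:\ x\ge0,\ \sum_{o\in\mathcal L\cap\mathcal O_t}x_o\le1\ \ \forall t,\ \ \sum_{o\in\mathcal L}m_ox_o\le B\Big\}.$$

Let $\mathrm{IP}(\mathcal L)$ be the same maximum over integral $x$. When user $t$ arrives, the algorithm irrevocably keeps at most $L$ options of $\mathcal O_t$. It is judged by the optimum over the set $\mathcal L$ of all kept options.

**Assumption 3.1.** (i) The instance is fixed and its users arrive in uniformly random order. The algorithm knows $T$, $B$ and $d$. (ii) $B$ and all $m_o$ are nonnegative integer vectors, with $m_o\le B$ and $\|m_o\|_1\le d$.

In the model of Lu et al., an option places ads in slots, and its consumption is the position-weighted sum of their consumptions. Then $\mathrm{LP}(\mathcal O)$ is their program without the entropy term. Here $r_o$ may be any score of the whole page, including a diversity score.

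*Remark 3.2.* Real consumptions are covered if each option has at most $d_0$ nonzero entries, all in $[\underline m,\overline m]$, and all budgets are at least $\overline m$. Round consumptions and budgets up to multiples of $\epsilon\underline m$. This changes every $\mathrm{LP}(\mathcal L)$ by a factor of at most $1+\epsilon$, and gives $d=O(d_0\overline m/(\epsilon\underline m))$.

### 3.1. Reduction to Unit Instances

Fix $\zeta\le1/(4d+4)$ with $1/\zeta$ an integer, and put $W=\zeta^{-1/\zeta}$. In a *unit instance*, all budgets are one and all revenues lie in $[1,W]$. Each option consists of its user and $d$ distinct resources, in *positions* $1,\dots,d$. Users and resources are both called *nodes*.

A *sample of rate* $\eta$ contains each user independently with probability $\eta$. A *sample rule* draws a fixed number of independent samples with fixed rates. It chooses the options kept by each unsampled user from the sampled data, random bits, and that user's own options. Sampled users keep nothing.

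**Proposition 3.3.** *Suppose that a sample rule of total rate at most $\zeta$ satisfies, on every unit instance,*

$$\mathbb E\,\mathrm{LP}(\mathcal L)\ge(1-6\zeta)\,\mathrm{LP}(\mathcal O),\qquad \mathbb E|\mathcal L|\le C\,\mathrm{LP}(\mathcal O).\tag{1}$$

*Then, under Assumption 3.1, an online algorithm with $L=\lceil2CW/\zeta\rceil$ has $\mathbb E\,\mathrm{LP}(\mathcal L)\ge(1-(2d+10)\zeta)\,\mathrm{LP}(\mathcal O)$.*

We now fix a nonempty unit instance. Let $\nu$ be the least number of nodes that meet every option. Every feasible $x$ has total mass at most $\nu$. The nodes of a maximal set of disjoint options meet every option, so $\nu\le(d+1)\,\mathrm{LP}(\mathcal O)$. The rule does not need to know $\nu$.

### 3.2. The Hidden Allocation and Its Estimation

Our rule follows a fixed schedule of rounds. In each round it defines a list of options for every user. The *past* consists of all samples and random bits drawn so far, and a user is *fresh* while it belongs to none of these samples. A *constant* may depend on $d$, $\zeta$ and the place in the schedule, but never on the instance.

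The *support graph* $\mathcal G$ joins each user to the resources in its lists so far. The *hidden allocation* $\mathcal M$ is a growing multiset of listed options. The *load* $\ell(v)$ is the number of its members that contain node $v$.

The hidden allocation is defined through *exchanges*. In exchange $s$, each user sends one bit to each neighbor in $\mathcal G$, and resource $u$ records

$$c_u^s=\min\{2,\ \text{number of ones received}\}.$$

Each bit is a function of the earlier records of the sender's neighbors. This function is computable from the samples and from the sender's own options and random bits. The load of a resource will be a sum of designated records. The algorithm never carries out the exchanges.

**Definition 3.4.** The state is *regular* if the number of exchanges and the number of options listed by any one user are bounded by constants, and if, for constants $\lambda,C>0$,

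$$\mathbb E\sum_{\text{resources }u}\big(e^{\lambda\deg_{\mathcal G}(u)}-1\big)\le C\nu.\tag{2}$$

A *test* $U$ is a set of at most $d$ resources, each with a threshold. Put $h_U=1$ if all their loads are at most their thresholds, and $h_U=0$ otherwise.

**Proposition 3.5.** *Suppose that the state is regular, and let $\eta,\xi>0$. From new samples of total rate at most $\eta$, one can compute estimates $\hat h_U$ for all tests with the following property. There are a constant $C$ and numbers $b_u,w_u\ge0$, determined by the past, with $\mathbb E\sum_ub_u\le\xi\nu$ and $\mathbb E\sum_uw_u\le C\nu$, such that, conditionally on the past:*

1. *$|\mathbb E\hat h_U-h_U|\le\sum_{u\in U}b_u$.*
2. *$\operatorname{Var}\sum_{U\in\mathcal U}\hat h_U\le\sum_{U\in\mathcal U}\sum_{u\in U}w_u$ for every collection $\mathcal U$ of tests in which each resource occurs at most $d$ times.*

A single estimate may be very noisy, but an average over many nearly disjoint tests is accurate. Proofs of both propositions are in Appendices A and B.

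## 4. Multi-Slots Online Algorithm

Loads will never exceed a constant $H$. Given $a=(a_0,\dots,a_d)\in\{0,\dots,H-1\}^{d+1}$, an option is *open* if its user has load at most $a_0$ and its resource in position $j$ has load at most $a_j$ for every $j$. The procedure Saturate adds only open options to $\mathcal M$, until a given family has almost none left.

Define

$$y(\ell)=(1+\zeta)^\ell-1,\qquad \tau_j=\frac{d+1}{\zeta}(1+\zeta)^j.$$

Let $H$ be the least integer with $y(H)>\tau_JW$. Since $H\le J+1+\log_{1+\zeta}(\tau_0W+1)$, we can choose $J$ so large that $H\le(1+\zeta)J$.

> **Algorithm 1: Shortlists for a unit instance**
>
> Give each user an independent uniform random key. Put $\theta=\zeta/((d+1)WJH^{d+1})$.
>
> For $j=1,\dots,J$ and each $a\in\{0,\dots,H-1\}^{d+1}$, call
> $$\text{Saturate}\big(\{o:\ \textstyle\sum_iy(a_i)\le\tau_jr_o\},\ a,\ \theta\big).$$
>
> Each user that belongs to no sample keeps the union of its lists.

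**Families and rank.** A *family of rank $r$* is a set $\mathcal F$ of options together with a partition $I_0,I_1,\dots,I_r$ of the positions, where only $I_0$ may be empty. We require:

- **(F1)** All options of a user $t$ in $\mathcal F$ agree on $I_0$. These *pinned* resources are neighbors of $t$ in $\mathcal G$.
- **(F2)** For $i\ge1$, two options of $\mathcal F$ that agree at one position of $I_i$ agree on all of $I_i$.
- **(F3)** Membership in $\mathcal F$ is computable from the samples, the random bits and the user's own options.

The families in Algorithm 1 have rank $d$, with $I_0=\emptyset$.

For $1\le i\le r$, the restriction $o[i]$ of $o$ to $I_i$ is a *block* of *part* $i$. By (F2), each resource lies in at most $d$ blocks. We let $o[r+1]$ be the user of $o$, and call blocks and users *elements*.

A block is open if its resources meet their thresholds. A user is open if it and its pinned resources meet theirs. Other elements are *closed*. Thus an option is open exactly when all its elements are.

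**Building diverse lists.** Algorithm 2 has parameters $\eta$, $\kappa$ and $k=\kappa/\eta$. A user's list depends only on sampled users with smaller keys.

> **Algorithm 2: Lists for a family of rank $r\ge1$**
>
> Draw a *training sample* of rate $\eta$. Treat the users in increasing order of key.
>
> 1. Call an option of the current user *admissible* if, among the options trained so far, none of its blocks has occurred $\kappa$ times and no two of its blocks have occurred together.
> 2. Greedily list admissible options with pairwise no common block, until $k$ are listed or none can be added.
> 3. If the user is in the training sample, declare its listed options *trained*.

**Extending the hidden allocation.** The operation *Extend* acts on the options just listed by users that are still fresh. Each receives an independent uniform color in $\{1,\dots,\chi\}$. An option is *clean* if no other option of its color shares a node with it. For each color in turn, repeat the following $H$ times: add to $\mathcal M$ every clean open option of that color.

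Options added simultaneously are disjoint, and afterwards no clean option is open. One exchange per color determines cleanliness, and one exchange per repetition records the additions. So Extend uses constantly many exchanges.

**Erasing elements.** Let $\mathcal H$ be the set of options listed in a round, and $\mathcal H^{\rm tr}$ the trained ones. Let $U_i(o)$ be the test that blocks $o[1],\dots,o[i-1]$ are open at the start of the round. For a block $v$ of part $i\le r$ and a user $t$, put

$$g_i(v)=\frac1\kappa\sum_{o\in\mathcal H^{\rm tr}:\,o[i]=v}h_{U_i(o)},\qquad g_{r+1}(t)=\frac1k\sum_{o\in\mathcal H:\,o[r+1]=t}h_{U_{r+1}(o)}.\tag{3}$$

These numbers lie in $[0,1]$. Define $\hat g_i$ by using the estimates of Proposition 3.5 in place of $h$.

**Lowering the rank.** A round produces $\binom r2\kappa+rk$ *derived families* of rank $r-1$.

- For $1\le i<j\le r$, the pairs $(o[i],o[j])$ of trained options form a bipartite graph of maximum degree at most $\kappa$. Split it into $\kappa$ matchings. For each matching, take the options of $\mathcal F$ whose pair belongs to it, and merge $I_i$ with $I_j$.
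- For $i\le r$ and $p\le k$, take the options of $\mathcal F$ whose $i$-th block equals that of the $p$-th option just listed by their user. Merge $I_i$ into $I_0$.

Both constructions preserve (F1)–(F3).

> **Algorithm 3: Saturate$(\mathcal F,a,\theta)$**
>
> If $r=0$, each fresh user with an option in $\mathcal F$ lists one such option. Run Extend and return.
>
> Otherwise put $X_\emptyset=\emptyset$. For every word $\sigma$ over $\{0,\dots,r+1\}$ of length at most $n$, shorter words first, perform one round:
>
> 1. Let $\mathcal F_\sigma$ consist of the options of $\mathcal F$ with a fresh user and no element in $X_\sigma$. Run Algorithm 2 on $\mathcal F_\sigma$.
> 2. Draw the samples of Proposition 3.5, applied to the state at the start of the round.
> 3. Put $X_{\sigma0}=X_\sigma$. For $1\le i\le r+1$, form $X_{\sigma i}$ from $X_\sigma$ by adding (*erasing*) each element $v$ of part $i$ with probability $\hat g_i(v)$, clipped to $[0,1]$.
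> 4. Run Extend.
> 5. Call Saturate on each derived family, with the same $a$.

The constants, including the accuracies in step 5, are fixed in Appendix D.

### 4.1. Time Complexity

The rule only needs the lists of the sampled users and of the arriving user. The schedule has constant length. Each estimate is a constant-depth formula whose sums range over sampled users. The reduction in Appendix A replaces an option by at most $(dT)^d$ copies. For fixed $d$ and $\epsilon$, each arrival therefore takes polynomially many arithmetic operations in $T$ and the size of the data received.

## 5. Performance Analysis

### 5.1. The Guarantee of Saturate

**Theorem 5.1.** *Let $x^*$ be a fixed feasible solution of a unit instance, and let $0<\theta<1$. Started in a regular state, Saturate$(\mathcal F,a,\theta)$ uses samples of total rate at most $\theta$ and ends in a regular state. At its end,*

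$$\mathbb E\,x^*\big(\{o\in\mathcal F:\ o\text{ is open and its user is fresh}\}\big)\le\theta\nu.$$

*Proof sketch.* We follow one path in the tree of words. If many listed options are open, Extend substantially enlarges $\mathcal M$. If many options are listed but few are open, some part $i$ is responsible, and erasing by $g_i$ removes many closed elements and few open ones. Both events can happen only constantly often. We therefore reach a round with few listed options. There, almost all of the remaining mass of $x^*$ lies in the derived families. The complete proof is in Appendix D.

### 5.2. The Shortlist Bound

**Theorem 5.2.** *For every $d\ge1$ and $\epsilon\in(0,1)$, there are an integer $L(d,\epsilon)$ and an online algorithm that keeps at most $L(d,\epsilon)$ options per user and, under Assumption 3.1, satisfies*

$$\mathbb E\,\mathrm{LP}(\mathcal L)\ge(1-\epsilon)\,\mathrm{LP}(\mathcal O).$$

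*After a prefix of expected length at most $\epsilon T$, each shortlist depends only on that prefix, random bits, and the user's own options.*

*Proof sketch.* Price each node at $y(\ell(v))$. Phase $j$ adds only options whose price is at most $\tau_j$ times their revenue, and it leaves almost no such option in an optimal solution. A potential argument shows that $\mathcal M/H$ is nearly optimal. Proposition 3.3 then applies. The complete proof is in Appendix E.

**Corollary 5.3.** *Suppose that there are $N$ slots, possibly left empty, and that the ads on a page are distinct. Suppose that each displayed ad uses one unit of its own integer budget, and that revenue is a sum of nonnegative (user, slot, ad) terms. Under Assumption 3.1(i), each user can irrevocably keep at most $N\cdot L(N,\epsilon)$ (slot, ad) pairs so that the best integral allocation on the kept pairs has expected revenue at least $(1-\epsilon)\,\mathrm{IP}(\mathcal O)$.*

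## 6. Limits of Shortlists

For general page revenues, the fractional benchmark in Theorem 5.2 cannot be replaced by the integral one.

**Theorem 6.1.** *There is an absolute constant $\epsilon_0>0$ such that the following holds for infinitely many $K$. For every online algorithm that keeps at most $\frac15\log_2K$ options per user, there is an instance with $K$ unit budgets, at most two resources per option, and revenues in $\{1,8\}$, on which, in random order,*

$$\mathbb E\,\mathrm{IP}(\mathcal L)\le(1-\epsilon_0)\,\mathrm{IP}(\mathcal O).$$

*Proof sketch.* Some users have logarithmically many options, and a secret index determines the useful one. Other users encode the secret as parity constraints on an expander of large girth. The early constraints form a forest and reveal nothing. All constraints together force every good integral solution to respect the secret. The complete proof is in Appendix F.

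## 7. Conclusion

In random order, constant-length shortlists preserve the fractional optimum of every packing problem whose options consume boundedly many integer units, whatever the budgets. They cannot preserve the integral optimum, even with two slots. We leave open the true growth of $L(d,\epsilon)$, and whether the ratio $\overline m/\underline m$ can be removed from Remark 3.2.

## A. Proof of Proposition 3.3

**Samples.** Draw $T$ independent vectors of sample memberships. Assign them to the arrivals, with the nonzero vectors first. Since the order is uniform, the users receive independent vectors with the required law. The sampled users form a prefix of expected length at most $\zeta T$.

**Unit budgets.** Cap all budgets at $dT$. Add a dummy resource of budget $dT$, and pad every option to total consumption $d$. Split each resource into unit copies, and replace each option by all ways of choosing the required numbers of distinct copies.

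The optimum is unchanged, because the mass of an option can be spread uniformly over these choices. Conversely, a solution on copied options projects to one on the originals. So it suffices to keep the original of each kept copy.

**Revenue groups.** Discard options of zero revenue. The *level* of an option is $\lfloor\log_{1/\zeta}r_o\rfloor$. Discard one uniformly random residue class of levels modulo $1/\zeta$. The remaining runs of consecutive levels form groups $\mathcal O^g$, and

$$\mathbb E\sum_g\mathrm{LP}(\mathcal O^g)\ge(1-\zeta)\,\mathrm{LP}(\mathcal O).$$

After scaling, each group is a unit instance. Let $\overline r_g$ be the largest revenue in group $g$. Because of the discarded levels, $\sum_{g<g'}\overline r_g\le2\zeta r_o$ for every $o\in\mathcal O^{g'}$.

We claim that, for any sets $\mathcal L^g\subseteq\mathcal O^g$,

$$\mathrm{LP}\Big(\bigcup_g\mathcal L^g\Big)\ge(1-2(d+1)\zeta)\sum_g\mathrm{LP}(\mathcal L^g).\tag{4}$$

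Take optimal solutions $x^g$. Let $l_g(v)$ be the load of $x^g$ at node $v$, and let $z_g(v)=\sum_{g'>g}l_{g'}(v)$. For every $g$ and $v$, delete mass $z_g(v)$ from the options of $x^g$ through $v$, or all their mass if less remains.

The remaining load of group $g$ at $v$ is at most $\min\{1,z_g(v)+l_g(v)\}-\min\{1,z_g(v)\}$. These bounds telescope, so the sum of the reduced solutions is feasible. The lost revenue is at most

$$\sum_g\overline r_g\sum_vz_g(v)=(d+1)\sum_{g'}\|x^{g'}\|_1\sum_{g<g'}\overline r_g\le2(d+1)\zeta\sum_{g'}\mathrm{LP}(\mathcal L^{g'}).$$

This proves (4). In particular, $\sum_g\mathrm{LP}(\mathcal O^g)\le2\,\mathrm{LP}(\mathcal O)$.

**Truncation.** Run the sample rule on every group, using the same samples. By (1), the revenues of all options it keeps have expected sum at most $2CW\,\mathrm{LP}(\mathcal O)$.

Each user retains only its $L$ options of highest revenue. Each dropped option earns at most $1/L$ of that user's sum, and a solution puts mass at most one on the user. The expected loss is therefore at most $\zeta\,\mathrm{LP}(\mathcal O)$. The resulting ratio is at least

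$$(1-2(d+1)\zeta)(1-6\zeta)(1-\zeta)-\zeta\ge1-(2d+10)\zeta.\qquad\square$$

## B. Proof of Proposition 3.5

In this appendix, $C$, $m$ and $R$ denote constants that may change between occurrences.

**Part 1. Neighborhood sizes.** Let $\beta_R(u)$ be the number of nodes within distance $R$ of $u$ in $\mathcal G$. Put $\beta_R(u)=0$ if $u$ is isolated. For all $R,q\ge1$,

$$\mathbb E\sum_u\beta_R(u)^q\le C\nu.\tag{5}$$

To see this, assign each non-isolated $u$ to a node $v$ of maximum degree in its $R$-ball. Then $\beta_R(u)\le(R+1)\deg(v)^R$. A shortest path from $v$ to $u$ stays in that ball, so all its degrees are at most $\deg(v)$. Hence at most $(R+1)\deg(v)^R$ nodes are assigned to $v$.

The sum in (5) is thus at most $C\sum_v\deg(v)^{R(q+1)}$. For resources, (2) bounds the expectation of this sum. Users have bounded degree, and the number of non-isolated users is at most the number of edges. This proves (5).

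**Part 2. A polynomial for one record.** We need the following case of classical weighted polynomial approximation. For all $\mu,\xi>0$, there is a polynomial $P$ with $P(0)=0$ and

$$|P(x)-\min\{x,2\}|\le\xi e^{\mu x}\qquad(x=0,1,2,\dots).\tag{6}$$

Let $\mathcal A$ be the closure of the polynomials in the norm $\sup_{x\in\mathbb N}|f(x)|e^{-\mu x}$. We show by induction on $j$ that $p(x)e^{-j\mu x/2}\in\mathcal A$ for every polynomial $p$.

For the inductive step, expand one further factor $e^{-\mu x/2}$ in its Taylor series. Each term lies in $\mathcal A$. The $i$-th term has norm $O((2/3)^i)$, because $(\mu x/2)^i/i!\le(2/3)^ie^{3\mu x/4}$. So the series converges in $\mathcal A$.

As $j\to\infty$, the functions $e^{-j\mu x/2}$ and $xe^{-j\mu(x-1)/2}$ converge to the indicators of $0$ and $1$. Hence $\min\{x,2\}\in\mathcal A$. Subtracting the constant term from an approximating polynomial at most doubles its error, which gives (6).

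**Part 3. Estimating all records.** We prove the following by induction on $s$. For all $q\ge1$ and $\eta,\xi>0$, new samples of total rate at most $\eta$ give estimates $\hat c_u^{s'}$, for $s'\le s$, such that:

- **(a)** Given the past, $\hat c_u^{s'}$ depends only on the memberships of users within distance $R$ of $u$. Moreover, $|\hat c_u^{s'}|\le C\beta_R(u)^m$. In particular, it is zero if $u$ is isolated.
- **(b)** With $\bar c=\mathbb E[\hat c\mid\text{past}]$ and $e_u=\max_{s'}|\bar c_u^{s'}-c_u^{s'}|$, we have $\mathbb E\sum_ue_u^q\le\xi\nu$.

There are $O(\nu)$ non-isolated resources in expectation. By Hölder's inequality, making one moment in (b) small therefore also makes all lower moments small.

The case $s=0$ is empty. In exchange $s$, the bit from $t$ to $u$ is a function of boundedly many earlier records, each in $\{0,1,2\}$. By interpolation, it is a polynomial $f_{tu}$ in these records, with bounded degree and coefficients.

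Choose $P$ from (6) with $\mu=\lambda/q$. Since $0\le\sum_tf_{tu}(c)\le\deg(u)$, (2) lets us make

$$\mathbb E\sum_u\Big|P\Big(\sum_tf_{tu}(c)\Big)-c_u^s\Big|^q\tag{7}$$

an arbitrarily small multiple of $\nu$. Fix this $P=\sum_{j\ge1}p_jx^j$.

Now take independent copies of an estimator for the earlier records. Evaluate the $i$-th factor of each monomial of $f_{tu}$ on the $i$-th copy. The result $\hat f_{tu}$ has conditional mean $f_{tu}(\bar c)$. With a further sample $S$ of rate $\eta'$, put

$$\hat Y_u=\frac1{\eta'}\sum_{t\in S,\ t\sim u}\hat f_{tu},\qquad \hat c_u^s=\sum_{j\ge1}p_j\prod_{i=1}^j\hat Y_u^{(i)},$$

where the $\hat Y^{(i)}$ are independent copies of the entire construction of $\hat Y$.

The number of copies is fixed by $P$ and the degrees of the $f_{tu}$, so their rates can be chosen with sum at most $\eta$. Only sampled users are inspected. Property (a) holds with new constants, and the conditional mean of $\hat c_u^s$ is $P(\sum_tf_{tu}(\bar c))$.

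It remains to compare this mean with $P(\sum_tf_{tu}(c))$. The composite polynomial has bounded degree, and the absolute values of its coefficients sum to at most $C\deg(u)^m$. It involves only records of resources $u'$ within distance two of $u$. The difference is therefore at most

$$C\deg(u)^m\max_{u'}\,(e_{u'}+e_{u'}^m).$$

Here $C$ and $m$ do not depend on the earlier estimator, and $e$ denotes that estimator's bias. The sum over $u$ of the $q$-th powers of these differences is at most

$$C\sum_{u'}\beta_3(u')^{mq+1}\big(e_{u'}^q+e_{u'}^{mq}\big).$$

By Cauchy–Schwarz and (5), its expectation is an arbitrarily small multiple of $\nu$ once the earlier estimator is accurate enough in moment $2mq$. Together with (7), this proves (b).

**Part 4. Tests.** The value $h_U$ is a function of boundedly many records of the resources in $U$. Write it as a polynomial of bounded degree $m$ with bounded coefficients, and evaluate it on independent copies as above.

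The bias is at most $\sum_{u\in U}b_u$, where $b_u=C(e_u+e_u^m)$. By (b), we can arrange that $\mathbb E\sum_ub_u\le\xi\nu$.

Put $\beta(U)=\max_{u\in U}\beta_{2R}(u)$. If $\beta(U)=0$, the estimate is deterministic. Otherwise $|\hat h_U|\le C\beta(U)^{m'}$ for a constant $m'$. Two estimates are conditionally independent unless their tests contain resources within distance $2R$ of each other. Within $\mathcal U$, at most $d^2\beta(U)$ tests are related to $U$ in this way.

Bounding each covariance by the average of the two variances gives

$$\operatorname{Var}\sum_{U\in\mathcal U}\hat h_U\le d^2C^2\sum_{U\in\mathcal U}\beta(U)^{2m'+1}.$$

Take $w_u=d^2C^2\beta_{2R}(u)^{2m'+1}$ and apply (5). $\square$

## C. Properties of One Round

Consider a call of Saturate with rank $r\ge1$. Let $\deg_0$ denote degrees in $\mathcal G$ at the start of the call. By regularity, there is a constant $C_0$ with

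$$\mathbb E\sum_{\text{resources }u}\deg_0(u)^2\le C_0\nu.$$

In a given round, let $D(v)$ be the number of options of $\mathcal H$ that contain the block or node $v$. "The past" now refers to the start of this round.

**Lemma C.1.**

1. *If a set $\Pi$ of options is determined by the past, then $\mathbb E|\mathcal H^{\rm tr}\cap\Pi|=\eta\,\mathbb E|\mathcal H\cap\Pi|$. Every block satisfies $\mathbb E[D(v)\mid\text{past}]\le k$.*
2. *$\mathbb E\sum_{\text{nodes }v}D(v)^2\le C_2k^2\nu$, where $C_2$ depends only on $d$ and $C_0$.*
3. *Steps 1–4 of the round preserve regularity.*

*Proof.* Given the past, the list of a user is independent of its own membership in the training sample. This gives the identity in (1).

A block occurs at most once in each list, and it stops being listed after $\kappa$ trained occurrences. So, from any occurrence onward, its number of occurrences is conditionally dominated by the number $Y$ of Bernoulli$(\eta)$ trials needed for $\kappa$ successes. We have $\mathbb EY=k$, which completes (1).

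Apply this domination at each occurrence, and then at the first occurrence. Conditionally on the past, every block satisfies

$$\mathbb ED(v)^2\le2k\,\mathbb ED(v),\qquad \mathbb E\big(e^{\mu D(v)}-1\big)\le\mathbb Ee^{\mu Y}\cdot\mathbb ED(v).\tag{8}$$

For small $\mu>0$, $\mathbb Ee^{\mu Y}$ is a finite constant.

A user has $D(t)\le k$. By (F1), a resource has

$$D(u)\le k\deg_0(u)+\sum_{\text{blocks }v\ni u}D(v),\tag{9}$$

where the sum has at most $d$ terms. Summing over $\nu$ nodes that meet every option gives $\mathbb E|\mathcal H|\le(d+C_0)k\nu$.

We also have $\sum_{\text{blocks}}D(v)\le d|\mathcal H|$ and $\sum_tD(t)^2\le k|\mathcal H|$. Squaring (9) and using (8) now proves (2).

Finally, pinned resources create no new edges. So the degree of $u$ grows by at most $\sum_{v\ni u}D(v)$. For $\phi(x)=e^x-1$, convexity gives

$$\phi\Big(\lambda'\sum_{i=0}^dx_i\Big)\le\sum_{i=0}^d\phi\big((d+1)\lambda'x_i\big)\qquad(x_i\ge0).$$

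With (8), this preserves the bound (2) of Definition 3.4 for a smaller constant $\lambda'$. Each user lists at most $k$ more options, and Extend adds constantly many exchanges. $\square$

## D. Proof of Theorem 5.1

We use induction on $r$. Loads only increase, so an element that is closed stays closed. Only open options are added, so loads are at most $H$, and hence $|\mathcal M|\le H\nu$.

**Rank zero.** The graph $\mathcal G$ does not change, so the state stays regular. Define $C_0$ as in Appendix C. By (F1), the expected number of unclean options is at most $C_0\nu/\chi$.

All options of a user in $\mathcal F$ have the same nodes. If one of them remains open and the user is fresh, then the option listed by that user is unclean. Each user carries $x^*$-mass at most one, so $\chi\ge C_0/\theta$ suffices.

**Constants for $r\ge1$.** Take $C_0$ and $C_2$ from Appendix C. At most $d^2H\nu$ blocks are ever closed. A closed user has positive load or has a pinned resource, and in the second case it was non-isolated at the start of the call. So the expected number of elements that are closed at the end of the call is at most $C_1\nu$, where $C_1=(d^2+1)H+C_0$.

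Put

$$\delta=\frac{\theta}{3(d+1)},\qquad\gamma=\frac{\theta}{12C_1},\qquad\rho=\gamma^{r+1}\delta,$$

and choose an integer

$$n>\frac{2C_1}{\rho}+\frac{16(d+1)C_2H}{\rho^2}.$$

Let $n_*$ be the number of words, and put $\eta=1/\lceil3n_*/\theta\rceil$. These constants are fixed before the first round.

At the start of each round, apply Proposition 3.5 with rate $\eta$ and $\xi=\rho/(8d)$. Let $C$ be its constant. Then choose integers

$$\kappa\ge\frac{64d(1+C_1)C}{\rho^2},\qquad k=\kappa/\eta,\qquad\chi\ge\frac{4C_2k}{\rho}.$$

Each recursive call receives accuracy $\eta$ divided by the number of derived families. A round thus uses total rate at most $3\eta$, and the call uses at most $\theta$. Regularity follows from Lemma C.1 and the induction hypothesis.

**Part 1. Accuracy of the erasure probabilities.** Fix a round and a part $i$. Let $x^*(v)\le1$ be the mass of the options of $\mathcal F$ that contain element $v$. Put $\omega(v)=x^*(v)$ if $v$ is open at the start of the round, and $\omega(v)=1$ otherwise. Then $\omega\le1$ and $\mathbb E\sum_v\omega(v)\le(1+C_1)\nu$.

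Condition on the past and on the lists. The estimation samples are independent of both.

In any one sum in (3), no block of a part earlier than $i$ occurs twice. For $i\le r$, this is because two blocks are trained together at most once. For $i=r+1$, it is because the options of one list share no block. So each resource occurs in at most $d$ tests of that sum, and both conclusions of Proposition 3.5 apply.

For $i\le r$, each resource occurs in at most $d\kappa$ of the tests over all $v$. For $i=r+1$, its expected number of occurrences given the past is at most $dk$, by Lemma C.1(1). Summing over $v$ and taking expectations, the absolute biases of $\hat g_i(v)$ total at most $d\xi\nu$. The variances total at most $dC\nu/\kappa$. Cauchy–Schwarz gives

$$\mathbb E\sum_v\omega(v)\,|\hat g_i(v)-g_i(v)|\le d\xi\nu+\nu\sqrt{(1+C_1)dC/\kappa}\le\frac{\rho\nu}4.\tag{10}$$

Clipping can only decrease this error.

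**Part 2. Three kinds of rounds.** For $0\le i\le r+1$, define the deterministic numbers

$$\alpha_i=\frac1{k\nu}\,\mathbb E\,\big|\{o\in\mathcal H:\ o[1],\dots,o[i]\text{ are open at the start of the round}\}\big|.$$

Starting from the empty word, follow the path defined by the cases below. It depends on the instance but not on any random outcome. The algorithm need not know it, because it runs every word.

*Sparse round: $\alpha_0\le\delta$.* Stop.

*Growing round: $\alpha_0>\delta$ and $\alpha_{r+1}\ge\rho$.* Move to $\sigma0$.

In expectation, at least $(1-\eta)^2\rho k\nu\ge\rho k\nu/2$ listed options are open and have users that avoid this round's samples. The expected number of unclean options is at most $\mathbb E\sum_vD(v)^2/\chi\le\rho k\nu/4$. Each of the remaining open options contains a node whose load increases during Extend.

If Extend adds $\Delta$ options, there are at most $(d+1)\Delta$ such nodes. By Cauchy–Schwarz and Lemma C.1(2),

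$$\frac{\rho k\nu}4\le\sqrt{(d+1)\,\mathbb E\Delta\cdot C_2k^2\nu}.$$

So $\mathbb E\Delta\ge\rho^2\nu/(16(d+1)C_2)$. Since $|\mathcal M|\le H\nu$, the path has at most $16(d+1)C_2H/\rho^2$ growing rounds.

*Erasing round: $\alpha_0>\delta$ and $\alpha_{r+1}<\rho$.* Let $i\ge1$ be the first index with $\alpha_i<\gamma^i\delta$, and move to $\sigma i$.

Then $\alpha_i\le\gamma\alpha_{i-1}$ and $\alpha_{i-1}\ge\rho/\gamma$. By (3) and Lemma C.1(1),

$$\mathbb E\sum_{v\text{ closed}}g_i(v)=(\alpha_{i-1}-\alpha_i)\nu,\qquad\mathbb E\sum_{v\text{ open}}g_i(v)=\alpha_i\nu.$$

By (10), the expected number of closed elements erased is at least

$$(\alpha_{i-1}-\alpha_i-\rho/4)\,\nu\ge\alpha_{i-1}\nu/2.$$

The expected $x^*$-mass of the open elements erased is at most

$$(\alpha_i+\rho/4)\,\nu\le2\gamma\alpha_{i-1}\nu.$$

An erased element is not listed again further along the path, so it is not erased twice. Hence the values $\alpha_{i-1}$ sum to at most $2C_1$ over the erasing rounds. There are therefore at most $2C_1/\rho$ such rounds, and the total expected mass of the open elements they erase is at most

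$$4\gamma C_1\nu=\theta\nu/3.\tag{11}$$

By the choice of $n$, the path reaches a sparse round $\sigma$.

**Part 3. The sparse round.** Call a block *full* if it is trained $\kappa$ times in this round. Call a user full if it lists $k$ options. The expected number of full elements is at most $(r+1)\alpha_0\nu\le\theta\nu/3$, and each carries mass at most one.

Let $o\in\mathcal F_\sigma$ have no full element. If $o$ was inadmissible, two of its blocks were trained together. If it was admissible, it shares a block with an option listed by its user, since that list is maximal. In both cases $o$ belongs to a derived family.

Now take any $o\in\mathcal F$ that is open, with a fresh user, at the end of the call. At least one of the following holds:

- It contains an element of $X_\sigma$. That element was open when it was erased, so (11) bounds the expected mass of these options by $\theta\nu/3$.
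- It contains a full element of round $\sigma$. These options have expected mass at most $\theta\nu/3$.
- It belongs to a derived family of round $\sigma$. It was open and its user was fresh at the end of that recursive call. By induction, these options have expected mass at most $\eta\nu\le\theta\nu/3$.

The three bounds sum to $\theta\nu$. $\square$

## E. Proofs of Theorem 5.2 and Corollary 5.3

We verify (1) for Algorithm 1. Its total sample rate is at most $JH^{d+1}\theta\le\zeta$. The final state is regular, so $\mathbb E|\mathcal L|=O(\nu)=O(\mathrm{LP}(\mathcal O))$.

Let $x^*$ be optimal, and write $\mathrm{LP}=\mathrm{LP}(\mathcal O)$. Define

$$y(o)=\sum_{v\in o}y(\ell(v)),\qquad\Phi=\sum_vy(\ell(v)).$$

Let $\Phi_j$ be the value of $\Phi$ after phase $j$, with $\Phi_0=0$.

**The potential is large.** Suppose that $y(o)\le\tau_jr_o$ after phase $j$. Then all loads on $o$ are less than $H$. Let $a$ be their vector. The option belongs to the family of the call for $(j,a)$, and it was open at the end of that call.

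By Theorem 5.1, such options with never-sampled users carry expected revenue at most $WH^{d+1}\theta\nu\le\zeta\,\mathrm{LP}$ under $x^*$. Sampled users carry expected revenue at most $\zeta\,\mathrm{LP}$. Since $x^*$ has load at most one at each node,

$$\mathbb E\Phi_j\ge\mathbb E\sum_ox^*_o\,y(o)\ge(1-2\zeta)\,\tau_j\,\mathrm{LP}.\tag{12}$$

**The potential is paid for by revenue.** An option added in phase $j$ has $y(o)\le\tau_jr_o$ just before its addition. Since $d+1\le\zeta\tau_jr_o$, it raises $\Phi$ by

$$\zeta\,(y(o)+d+1)\le\zeta(1+\zeta)\,\tau_jr_o.$$

Let $r(\mathcal M)$ be the total revenue of the final multiset. Summation by parts gives

$$r(\mathcal M)\ge\frac1{\zeta(1+\zeta)}\sum_{j=1}^J\frac{\Phi_j-\Phi_{j-1}}{\tau_j}\ge\frac1{(1+\zeta)^2}\sum_{j=1}^J\frac{\Phi_j}{\tau_j}.$$

By (12), $\mathbb E\,r(\mathcal M)\ge J(1-2\zeta)(1+\zeta)^{-2}\,\mathrm{LP}$.

**Removing sampled users.** An option is added only while its user is fresh, and all later samples are independent of that addition. So deleting the options of sampled users loses at most a $\zeta$ fraction of the expected revenue.

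The remaining multiset, divided by $H$, is a feasible solution supported on $\mathcal L$. As $H\le(1+\zeta)J$,

$$\mathbb E\,\mathrm{LP}(\mathcal L)\ge\frac{(1-\zeta)(1-2\zeta)}{(1+\zeta)^3}\,\mathrm{LP}\ge(1-6\zeta)\,\mathrm{LP}.$$

Proposition 3.3, with $\zeta\le\epsilon/(4d+10)$, proves Theorem 5.2. $\square$

For Corollary 5.3, take all pages as options, so that $d=N$. Keep the (slot, ad) pairs of the shortlisted pages. The marginals of a fractional solution form a flow of the same revenue in the network

$$\text{source}\to(\text{user},\text{slot})\to(\text{user},\text{ad})\to\text{ad}\to\text{sink}.$$

Here the second layer of arcs contains only kept pairs. The final arcs have the budgets as capacities, and all other arcs have capacity one. A maximum-revenue flow can be chosen integral, and $\mathrm{LP}(\mathcal O)\ge\mathrm{IP}(\mathcal O)$. $\square$

## F. Proof of Theorem 6.1

**The graph.** Lubotzky et al. (1988) construct, for infinitely many $n$, a 14-regular bipartite graph $G$ on $n$ vertices with girth at least $\log_{13}n$ and second eigenvalue at most $2\sqrt{13}$. By the eigenvalue bound, every vertex set $X$ with $|X|\le n/2$ has at least $(7-\sqrt{13})|X|\ge3|X|$ outgoing edges.

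Fix a perfect matching $F$ of $G$. At least $2|X|$ of these outgoing edges lie outside $F$. Let $h$ be the largest integer with $2^h\le n/2$. Assign a distinct edge $e_x\in F$ to each point $x\in\{0,1\}^h$.

**The secrets.** Choose $j\in\{1,\dots,h\}$ and bits $(s_v)_{v\in V(G)}$ independently and uniformly. Sums of bits are taken modulo two. Put

$$Z=\Big\{x\in\{0,1\}^h:\ \sum_{i\ne j}x_i=0\Big\}.$$

**The instance.** The resources are the points $x$, the *links* $(v,i)$ for $i\in\mathbb Z_{14}$, and the *ports* $(v,e,b)$ for $e\ni v$ and $b\in\{0,1\}$. Thus $K=42n+2^h$. There are four kinds of users.

- **Ring users**, with revenue 8. Let $e_0,\dots,e_{13}$ be the edges at $v$. For each $b\in\{0,1\}$, user $(v,i)$ has the option consisting of link $(v,i+b)$ and port $(v,e_i,1-b)$. Link indices are taken modulo 14. This is the usual variable gadget for three-dimensional matching.
- **Edge users**, with revenue 8. Each edge $e=uv\notin F$ has label $z_e=s_u+s_v$. Its user has the two options $\{(u,e,b),(v,e,b+z_e)\}$, for $b\in\{0,1\}$.
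- **Mask users**, with revenue 8. The edge $e_x=uv$ has label $z_{e_x}=s_u+s_v+\mathbf 1[x\notin Z]$. Its user has the analogous two port options, and also the option $\{x\}$.
- **Cube users**, with revenue 1. Each point $x$ of even weight has a user whose options are $\{x,x'\}$, for the $h$ neighbors $x'$ of $x$ in the cube.

Let $n'\le21n$ be the number of users with revenue 8. Call a cube option *good* if both its points lie in $Z$. A good option must have direction $j$. There are exactly $2^{h-2}$ good options. They are disjoint and belong to distinct users.

**The optimum.** Let every ring user at $v$ choose $b=s_v$. The free ports then serve every edge user, and every mask user with $x\in Z$. The other mask users take their points, and all good options remain available. Hence

$$\mathrm{IP}(\mathcal O)\ge8n'+2^{h-2}.\tag{13}$$

Conversely, consider any integral solution. Let $f_1,f_2,f_3$ be the numbers of unserved ring, edge and mask users. Call a vertex *broken* if one of its ring users is unserved.

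At an unbroken vertex $v$, the links force all ring users to choose the same bit $s'_v$. Define $s'_v$ arbitrarily at broken vertices. If an edge or mask user of $e=uv$ is served by ports and both endpoints are unbroken, then $s'_u+s'_v=z_e$.

Let $X$ be the smaller of $\{v:s'_v\ne s_v\}$ and its complement. An edge outside $F$ that leaves $X$ has an unserved user or a broken endpoint. Therefore

$$2|X|\le f_2+13f_1.$$

Each chosen cube option that is not good uses its own point $x\notin Z$. For that point, the mask user is unserved, or $e_x$ has a broken endpoint, or $e_x$ leaves $X$. Since $F$ is a matching, the number of such options is at most

$$f_3+f_1+|X|\le8(f_1+f_2+f_3).$$

Their revenue is thus at most the revenue lost on unserved users. For every $\mathcal L$, we conclude that

$$\mathrm{IP}(\mathcal L)\le8n'+\#\{\text{good options in }\mathcal L\}.\tag{14}$$

In particular, equality holds in (13), and $\mathrm{IP}(\mathcal O)\le169n$.

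**Early users learn nothing.** Generate the order from independent uniform arrival times in $[0,1]$. Call a user *early* if its time is at most $\delta=1/(14\cdot13^2)$. The probability that the edges of the early edge and mask users contain a cycle is at most

$$n\sum_{i\ge\log_{13}n}(14\delta)^i\le\frac2n.$$

Condition on arrival times for which these edges form a forest. Their labels are then independent uniform bits, whatever $j$ is. Ring and cube users do not depend on the secrets. So the shortlists of early users are independent of $j$, and each cube option they keep is good with probability at most $1/h$.

For large $K$, the permitted length satisfies $L\le\frac15\log_2K\le h/4$. There are $2^{h-1}$ cube users. The expected number of good options kept is therefore at most

$$(1-\delta)2^{h-2}+\delta\,2^{h-1}\frac Lh+\frac2n\,2^{h-2}\le\Big(1-\frac\delta4\Big)2^{h-2}$$

for large $n$.

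Since $2^{h-2}>n/16$, (13) and (14) give an expected loss of at least $\delta n/64$. Some choice of the secrets attains this loss. The theorem follows with $\epsilon_0=\delta/(64\cdot169)$. $\square$
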